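# A Two-Thirds Power Law for Turret and Mobile Defender Cooperation Against a Swarm

Claude

*Autonomous unpublished manuscript*

*Abstract*—Von Moll, Maity, Pachter, Shishika, and Dorothy showed that a faster mobile Defender can increase the distance at which a turn-limited Turret stops one Attacker. This paper determines how much of that gain can be kept against $n$ Attackers. The Attackers maneuver freely from a common launch point, which lies outside the Turret's barrier and not directly behind the Turret. The Turret and $m$ Defenders, which start together and have capture radius $r_c\ge0$, may capture repeatedly. No strategy gains more than a constant times $(m^2/n+mr_c)^{2/3}$ over the Turret alone. A gain of this order is attained if the Defenders can be first to the Turret's solo capture point, $m\le n^{1/2-\varepsilon}$, and $mr_c\le1$. For one such Defender with point capture, the gain therefore has exact order $n^{-2/3}$. As a consequence, for every $n$ there are initial states from which the Turret and one Defender stop all $n$ Attackers, although neither can stop even one alone.

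## I. INTRODUCTION

A point defense system may face a raid that far outnumbers its interceptors. It is then important to know whether the benefits of cooperation found in small engagements persist. In [1], a Turret and a mobile Defender guard a circular target against one Attacker, and capturing together can be strictly better than capturing alone. Large raids motivate that work, but their analysis is left open.

This paper considers the same team against a swarm. The Turret's sweep captures any number of Attackers at no extra cost, whereas a Defender must visit them one by one. However, Attackers that try to stay ahead of the sweep have very little room. Those that give up less than a distance $\delta$ remain in a moving region of width $O(\sqrt\delta)$ and depth $\delta$, called the *funnel*. It is shown that one Defender can clear order $\delta^{-3/2}$ Attackers from the funnel in a fixed time, and no more.

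The game between one Turret and one Attacker is solved in [2], and turrets facing several attackers without a mobile defender are studied in [3], [4]. For mobile teams, a common approach is to assign defenders to attackers using one-on-one outcomes [5] or two-on-one outcomes [6]. The benefit of unequal defender speeds is examined in [7], and the advantage of cooperation among three pursuers is bounded in [8]. Scaling laws for swarm engagements are extracted from simulations in [9].

The closest methods come from routing and search. Few's strip method gives a short path through fixed points [10]. Related square-root estimates are used for targets on prescribed straight courses in [11], [12]. Sweeps that account for evaders slipping back into cleared ground, using sensors of positive size, appear in [13]. Lemma 2 below adapts the strip method to point capture of Attackers that react to the Defender. The accounting of total work and sequential delay in Lemma 3 is borrowed from parallel computation [14]. To the author's knowledge, the dependence of the Turret-Defender Value on the size of the raid has not been determined before.

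Under the assumptions of Section II, the contributions are: 1) an upper bound of order $(m^2/n+mr_c)^{2/3}$ on the gain from cooperation, valid for every team strategy; 2) a matching strategy when the Defenders can be first to the Turret's solo capture point, $m\le n^{1/2-\varepsilon}$, and $mr_c\le1$; and 3) examples in which two agents that each stop no Attacker together stop arbitrarily many. For a fixed launch point and point capture, the last effect is shown to be impossible for two mobile Defenders.

Section II states the game. Section III describes the funnel, and Section IV constructs strategies for both sides. The main results are proved in Section V, and Section VI concludes.

## II. SCENARIO FORMULATION

The target is the unit disk. The Turret is at the origin, with look angle $\theta_T(0)=0$. Attackers $A_1,\dots,A_n$ start at $A$, and Defenders $D_1,\dots,D_m$ start at $D\ne A$. The kinematics are

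$$\|\dot A_i\|\le\nu,\qquad \|\dot D_j\|\le\mu,\qquad |\dot\theta_T|\le\omega,\qquad 0<\nu<\min\{\mu,\omega\}. \tag{1}$$

Attacker $i$ is captured and removed at the first time $t_i$ at which it is on the Turret's ray or within distance $r_c$ of a Defender. Captures do not affect the Turret or the Defenders. Attackers may occupy the same point. The cost is

$$J=\min_i\ \inf_{0\le t\le t_i}\|A_i(t)\|-1. \tag{2}$$

Play is not stopped at the target, so $J<0$ signifies a breach. The Value $V_{n,m}$ is the supremum, over nonanticipative team strategies, of the infimum of $J$ over Attacker trajectories.

For $n=m=1$ and $r_c=0$, this is the game of [1] with speeds bounded rather than fixed and with closest approach in place of terminal distance. The latter change is immaterial, because an Attacker can always continue radially inward.

Let $\kappa=\nu/\omega<1$. For $r>\kappa$, define

$$\rho(r)=\sqrt{r^2-\kappa^2},\qquad G(r)=\frac{\rho(r)}{\kappa}-\cos^{-1}\frac{\kappa}{r}. \tag{3}$$

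The function $G$ is the barrier angle $\theta_B$ of [1], [2]. Its derivative satisfies $\kappa G'(r)=\rho(r)/r\in(0,1)$ and is increasing. Throughout, the polar coordinates of $A$ satisfy

$$r_A>\kappa,\qquad 0<\theta_A<\min\{\pi,G(r_A)\}. \tag{4}$$

Negative $\theta_A$ is covered by reflection.

Define $R\in(\kappa,r_A)$ by $G(R)=G(r_A)-\theta_A$. The Value for the Turret alone against one Attacker is $V_T=R-1$ [2]. In that solution, the Attacker moves along the line tangent to the circle $r=\kappa$, passing the origin counterclockwise (CCW). Let $\mathbf e$ be this unit heading, and set

$$N(t)=A+\nu t\,\mathbf e,\qquad t^*=\frac{\rho(r_A)-\rho(R)}{\nu},\qquad \mathbf p^*=N(t^*). \tag{5}$$

Thus $\|\mathbf p^*\|=R$, and $\mathbf p^*$ is the Turret's solo capture point. Finally, define

$$\sigma=t^*-\frac{\|\mathbf p^*-D\|}{\mu},\qquad z=\frac{m^2}{n}+mr_c. \tag{6}$$

The lead time $\sigma$ is positive exactly when $\mathbf p^*$ is outside the closed Apollonius disk of $A$ and $D$. Apart from the boundary case $\sigma=0$, this covers the cases of solo Defender capture and simultaneous capture in [1].

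The letters $c$ and $C$ denote positive constants that depend only on $\nu,\mu,\omega,A,D$ and may change from line to line. Further dependence is shown by a subscript. All constants can be chosen uniformly when $(A,D)$ ranges over a compact set on which (4), $A\neq D$, and (where assumed) $\sigma>0$ hold.

## III. GEOMETRY OF THE FUNNEL

### A. The Lag of an Attacker

Polar angles are continued as real numbers along trajectories. For $r>\kappa$, define

$$\psi=\theta+\cos^{-1}\frac{\kappa}{r},\qquad u=\kappa\psi-\rho=\kappa\big(\theta-G(r)\big).$$

With $\mathbf a(\psi)=(\cos\psi,\sin\psi)$ and $\mathbf e(\psi)=(-\sin\psi,\cos\psi)$, a point and its differential are

$$\mathbf p=\kappa\,\mathbf a(\psi)-\rho\,\mathbf e(\psi),\qquad d\mathbf p=\mathbf e(\psi)\,du+\rho\,\mathbf a(\psi)\,d\psi. \tag{7}$$

In particular, $\nabla u=\mathbf e(\psi)$ and $\mathbf e=\mathbf e(\psi_A)$. Along $N$, one has $\psi=\psi_A$ and $u=\nu t-\kappa G(R)$. Define the *lateral coordinate* and the *lag* of Attacker $i$ by

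$$y_i=\psi_i-\psi_A,\qquad \ell_i=\nu t-\kappa G(R)-u_i .$$

Both are initially zero.

**Lemma 1.** *Suppose that $\theta_T=\omega t$. Up to and including the capture time of Attacker $i$, its lag is nondecreasing and*

$$r_i(t)\ge R+\ell_i(t). \tag{8}$$

*Moreover, with $K=2\nu/\rho(R)^2$ and $t'<t$,*

$$|y_i(t)-y_i(t')|^2\le K\,\big(\ell_i(t)-\ell_i(t')\big)(t-t'). \tag{9}$$

*Proof.* While $r_i>\kappa$, (7) gives $\dot u_i^2+\rho_i^2\dot y_i^2\le\nu^2$. Hence $\dot\ell_i=\nu-\dot u_i\ge0$. The angle $\theta_i-\omega t$ starts positive and remains nonnegative through capture, so

$$0\le\kappa(\theta_i-\omega t)=\kappa\big(G(r_i)-G(R)\big)-\ell_i .$$

It follows that $r_i\ge R$, so $r_i$ never reaches $\kappa$. Since $\kappa G'<1$, (8) follows as well. Finally,

$$\rho(R)^2\dot y_i^2\le(\nu-\dot u_i)(\nu+\dot u_i)\le2\nu\dot\ell_i,$$

and the Cauchy–Schwarz inequality gives (9). ∎

Thus an Attacker whose lag reaches $\delta$ can never again be closer than $R+\delta$. Every other Attacker has $|y_i|<\sqrt{Kt^*\delta}$ for $t\le t^*$. This is the funnel.

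### B. The Moving Frame

By (7), $A_i(t)=\Phi_t(y_i,\ell_i)$, where

$$\Phi_t(y,\ell)=\kappa\,\mathbf a(\psi_A+y)-\big(\rho(r_A)-\nu t+\kappa y+\ell\big)\,\mathbf e(\psi_A+y).$$

Direct differentiation gives $\|\partial_t\Phi\|=\nu$ and $\|\partial_\ell\Phi\|=1$. For $0\le t\le t^*$, the map $\Phi_t$ is Lipschitz on $Q=[-1,1]^2$ with constant $\Lambda=\rho(r_A)+2$. Also $\Phi_t(0,0)=N(t)$.

A Defender can therefore perform two maneuvers.

1) It can *ride* the frame, following any coordinate path in $Q$ of speed at most $v=(\mu-\nu)/\Lambda$.
2) It can use *pure pursuit* to reach any point that moves at speed at most $\nu$. The distance to that point decreases at rate at least $\mu-\nu$. The point may be an Attacker or a point with fixed frame coordinates.

## IV. STRATEGIES

In Sections IV-A and IV-B, the Turret turns CCW at full rate, and all times are at most $t^*$.

A *box* is a set $B=(y_0,y_0+\lambda)\times[\ell_0,\ell_0+h)\subset Q$ with $h\le\lambda$. Its *corner* is the moving point $\Phi_t(y_0,\ell_0)$. A *list* for $B$ is a set of uncaptured Attackers whose coordinates are in $B$ when a procedure begins. An Attacker is permanently struck from the list when it is captured or leaves $B$. By Lemma 1, it cannot leave through the bottom. The box is *cleared* when the list is empty.

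Let $k(\tau)$ count the original members of the list that are captured, anywhere and by any agent, within elapsed time $\tau$.

### A. Clearing by One Defender

**Lemma 2.** *For every box and every $w>0$, a Defender starting at the corner has a strategy such that, as long as the list is nonempty,*

$$\tau\le C\Big(\lambda+\frac{\lambda h}{w}+w\,k(\tau)\Big). \tag{10}$$

*The Defender remains within distance $C\lambda$ of the corner.*

*Proof.* Divide $B$ into $\lceil h/w\rceil$ horizontal strips of equal height $w'\le\min\{w,h\}$, and treat them from bottom to top. Inductively, all listed Attackers are at or above the bottom of the current strip. Call a listed Attacker *low* if its lag is below the top of that strip. Since lag never decreases, an Attacker that is low has been low throughout the treatment of the strip.

The Defender rides along the bottom edge from left to right at coordinate speed $v$. Let $Y$ be its lateral coordinate. Whenever a low Attacker has $y_i=Y$, the Defender makes an *excursion*:

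1) It pursues that Attacker until the Attacker is captured.
2) It returns by pure pursuit to the frame coordinates that it left.
3) It rides left by $Mw'$, or to the left edge if that is nearer, ignoring all Attackers.

It then resumes riding right. The constant $M$ is chosen next.

The pursued Attacker is initially within distance $w'$. Steps 1 and 2 therefore take at most $C_1w'$, where

$$C_1=\frac1{\mu-\nu}+\frac{\mu+\nu}{(\mu-\nu)^2}.$$

By (9), an Attacker that remains low during the excursion moves laterally by at most $\sqrt{K(C_1+M/v)}\,w'$. Fix $M$ large enough that this is less than $Mw'$.

Now every low Attacker has $y_i\ge Y$ whenever the Defender is riding right. This holds at the left edge. It cannot fail during riding, because equality starts an excursion. It is restored at the end of each excursion by the choice of $M$. Hence no low Attacker remains when $Y$ reaches the right edge. The Defender then rides to the left end of the next strip.

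Each strip takes at most $3\lambda/v$, plus $(C_1+2M/v)w'$ for each excursion. Completed excursions correspond to distinct captured members of the original list. An unfinished excursion adds at most $C\lambda$. This proves (10). Each excursion has length $O(w')$, which gives the distance bound. ∎

Taking $w=\sqrt{\lambda h/n}$ clears the box in time $O(\lambda+\sqrt{n\lambda h})$. For the funnel, $\lambda h$ has order $\delta^{3/2}$, which is the source of the exponent $2/3$.

### B. Clearing by Several Defenders

A fixed division of the box is inadequate for several Defenders, since the Attackers can concentrate in one part. The Defenders are instead reassigned as parts become clear. A reader interested only in $m=1$ may skip this subsection.

Let $q\ge2$ and $m\ge1$ be powers of two, and let $L=\log_2(2q)$. With $j=\min\{q,m\}$, define

$$f_0(m)=m,\qquad f_{d+1}(m)=\frac1j\sum_{i=0}^{\log_2j}f_d(m/2^i). \tag{11}$$

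It is shown in Appendix A that

$$f_d(m)\le 2^{d+1}/m\qquad\text{if } d\ge3\text{ and }q^{d-3}\ge m^2. \tag{12}$$

For a box of width $\lambda$ and height $\beta\lambda$, and for $w>0$, put

$$E_d=\frac{\beta\lambda}{w}f_d(m)+qL^d.$$

**Lemma 3.** *For each $d\ge0$ there is a constant $C_d$, independent of $q,m,w$ and the box, with the following property. If $C_d\beta E_d\le1$, then $m$ Defenders starting at the corner have a strategy such that, as long as the list is nonempty,*

$$\tau\le C_d\Big(\lambda E_d+\frac{w}{m}\,k(\tau)\Big). \tag{13}$$

*They remain within distance $C_d\lambda$ of the corner.*

*Proof.* If $d=0$ or $m=1$, use Lemma 2 with $w/m$ in place of $w$. Any other Defenders ride at the corner. In all procedures, Defenders whose list is empty return to their corner by pure pursuit.

Assume the statement for $d$, and let $m\ge2$. Put $\lambda'=2\lambda/j$. Divide $B$ into $j/2$ horizontal bands of height $\beta\lambda'$, and treat them from bottom to top. As before, a listed Attacker is low if it is in the current band. The Defenders make repeated *attempts* on the band until no low Attacker remains.

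*One attempt.* Divide the lateral interval $I$ of $B$ into $j$ equal pieces, and group the low Attackers by the piece that they occupy. For each piece, choose an open interval in $I$ of length $\lambda'$ containing all points of $I$ at distance less than $\lambda'/4$ from that piece. This interval and the band define a sub-box. The group is its list.

The attempt has stages $i=\log_2j,\dots,1,0$. At the start of stage $i$, at most $2^i$ of these lists are nonempty. Select $2^i$ lists that include all the nonempty ones, and assign $m/2^i$ Defenders to each. The Defenders go to their sub-box corners and wait for a common deadline. By the inductive distance bound, a travel allowance of $O_d(\lambda)$ suffices. They then run the level-$d$ strategies on the current lists. The stage ends when at most $2^{i-1}$ lists are nonempty; in particular, stage $0$ ends when all are empty.

The relevant quantity for a sub-box in stage $i$ is

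$$E'_i=\frac{\beta\lambda'}{w}f_d(m/2^i)+qL^d .$$

By (11), $\sum_iE_i'\le2E_{d+1}$. The induction hypothesis therefore applies provided that $C_{d+1}\ge2C_d$.

While stage $i$ continues past its deadline, more than $2^{i-1}$ disjoint lists are nonempty. Averaging (13) over them bounds the time since the deadline by

$$C_d\big(\lambda'E_i'+2wk_i/m\big),$$

where $k_i$ counts captures of original members of the list for $B$ during the stage. There are at most $L$ stages, and $L\lambda\le\lambda'E_{d+1}$. Summing shows that, throughout the attempt, its elapsed time $\tau'$ and capture count $k'$ satisfy

$$\tau'\le C'\big(\lambda'E_{d+1}+wk'/m\big), \tag{14}$$

where $C'$ depends only on $C_d$ and the scenario.

*Repeated attempts.* Suppose that a low Attacker remains after an attempt. It must have left its sub-box sideways without leaving $B$. It therefore moved laterally by at least $\lambda'/4$ while gaining less than $\beta\lambda'$ in lag. By (9),

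$$\tau'\ge\frac{\lambda'}{16K\beta}\ge2C'\lambda'E_{d+1},$$

provided that $C_{d+1}\ge32KC'$. For such an attempt, (14) gives $\tau'\le2C'wk'/m$.

Only the last attempt on each band, whether complete or still in progress, thus incurs the term $C'\lambda'E_{d+1}$. Summing over the $j/2$ bands gives

$$\tau\le C'\big(\lambda E_{d+1}+2wk(\tau)/m\big).$$

This proves (13) for a sufficiently large $C_{d+1}$. The distance bound follows because all sub-boxes lie in $B$ and pure pursuit does not increase the distance to its destination. ∎

### C. A Formation for the Attackers

In this subsection the team's motion is arbitrary, and the Turret may reverse. Put

$$\eta=\frac{\pi-\theta_A}{2},\qquad t_d=\min\Big\{t^*,\ \frac\eta\omega,\ \frac{\|A-D\|}{2(\mu+\nu)}\Big\}.$$

A reference point $X$ starts at $A$. It moves inward at speed $\nu$ along a tangent to the circle $r=\kappa$, initially in the CCW sense. Let $\varphi$ be its continuously continued polar angle minus $\theta_T$. Let $\chi=\varphi$ in the CCW mode and $\chi=2\pi-\varphi$ in the clockwise mode. Whenever $\chi$ reaches $\pi+\eta$, the point $X$ *switches* to the other tangent, which resets $\chi$ to $\pi-\eta$.

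Since $|\dot\varphi|\le2\omega$, switches are at least $\eta/\omega$ apart, and none occurs before $t_d$. In either mode, $\rho(\|X(t)\|)=\rho(r_A)-\nu t$.

Let $\delta>0$ be small, with $2\delta\le\nu t_d$, and put $W=\sqrt{\nu t_d\delta}$. Set $\mathbf o_1=0$. Choose $\mathbf o_2,\dots,\mathbf o_n$ in the rectangle

$$\{-b\,\mathbf e+x\,\mathbf a(\psi_A)\ :\ \delta\le b\le2\delta,\ 0\le x\le W\} \tag{15}$$

with pairwise distances at least $s=\sqrt{W\delta/n}$. This is possible because a square grid of spacing $s$ has $(\lfloor W/s\rfloor+1)(\lfloor\delta/s\rfloor+1)\ge n$ points in the rectangle. The Attackers follow

$$A_i(t)=X(t)+\min\{1,t/t_d\}\,\mathbf o_i. \tag{16}$$

These paths are admissible. Indeed, before $t_d$ and for $i\ge2$,

$$\|\dot A_i\|^2=\nu^2-\frac{2\nu b}{t_d}+\frac{b^2+x^2}{t_d^2}\le\nu^2,$$

since both $b^2$ and $x^2$ are at most $\nu t_db$. The velocities change only at $t_d$ and at switches. Hence a play against any nonanticipative team strategy can be constructed one interval at a time.

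The offsets have length $O(\sqrt\delta)$. One may therefore choose $t_e=t^*+C\sqrt\delta$ so that every path (16) has radius at most $R$ at time $t_e$. For small $\delta$, all paths remain at a distance at least $c$ outside the circle $r=\kappa$ on $[0,t_e]$.

**Lemma 4.** *For sufficiently small $\delta$, the following hold on $[0,t_e]$.*

1) *If a switch occurs, the Turret captures no Attacker.*
2) *If no switch occurs, any Attacker captured by the Turret has radius at most $R+C\delta$, and the Turret does not capture $A_1$ before $t^*$.*

*Proof.* Let $H(t)=G(\|X(t)\|)-G(R)$, and write $r=\|X\|$. Between switches,

$$\dot H=-\omega+\frac{\nu\kappa}{r^2}\le\dot\chi .$$

The function $H$ decreases at rate at least $c$, with $H(0)=\theta_A$ and $H(t^*)=0$. Before the first switch, it follows that $H\le\varphi\le\pi+\eta$. In particular, the Turret cannot capture $A_1$ in this phase while $t<t^*$.

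Immediately after a switch, $\chi-H\ge\pi-\eta-\theta_A=\eta$. At all times after the first switch, therefore,

$$\eta-C\sqrt\delta\le\chi\le\pi+\eta .$$

Each Attacker's polar angle differs from that of $X$ by $O(\sqrt\delta)$. The Turret thus makes no capture after a switch.

Suppose that the Turret captures Attacker $i$ at a time $t$ before any switch. Its relative angle starts at $\theta_A$ and stays below $2\pi$, so capture means $\theta_i=\theta_T$. Hence $H(t)\le\varphi(t)\le C\sqrt\delta$, which gives $t\ge t^*-C\sqrt\delta$. Too little time remains for $\varphi$ to reach $\pi+\eta$ by $t_e$. This proves 1).

At such a capture, $X(t)=N(t)$ and $\nabla u(N(t))=\mathbf e$. The offset has component at least $-2\delta$ along $\mathbf e$ and squared length $O(\delta)$. Taylor's theorem gives $u_i\ge\nu t-\kappa G(R)-C\delta$. Since $\theta_i=\theta_T\le\omega t$,

$$\kappa G(r_i)=\kappa\theta_i-u_i\le\kappa G(R)+C\delta .$$

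Because $G'\ge G'(R)>0$ on $[R,\infty)$, this proves 2). ∎

**Lemma 5.** *There is a constant $C_*$ such that, if $\delta$ is sufficiently small and $\delta\ge C_*z^{2/3}$, at least one of $A_2,\dots,A_n$ is not captured by a Defender on $[0,t_e]$.*

*Proof.* The hypotheses make $z$ small, so $n\ge2$ and $r_c<\|A-D\|/2$. No Defender can then capture by time $t_d$. After $t_d$, the formation translates rigidly. Relative to it, each Defender traces a path of length at most $(\mu+\nu)t_e\le C$.

Divide this path into at most $C/(s+r_c)$ pieces of length at most $s+r_c$. The Attackers captured along one piece lie in a disk of radius $2(s+r_c)$. Comparing areas shows that at most $C(1+r_c/s)^2$ of the $s$-separated Attackers lie there. The Defenders therefore capture at most

$$Cm\,\frac{s+r_c}{s^2} \tag{17}$$

of $A_2,\dots,A_n$. Since $s^2=\sqrt{\nu t_d}\,\delta^{3/2}/n$, this is at most

$$Cn\Big(\sqrt{z/\delta^{3/2}}+z/\delta^{3/2}\Big),$$

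which is less than $n/2\le n-1$ when $C_*$ is large. ∎

## V. THE VALUE OF COOPERATION

**Theorem 1** (Two-Thirds Law). *Consider the game (1)–(2) under assumption (4), with $\sigma$ and $z$ as in (6).*

1) *For all $n,m\ge1$ and $r_c\ge0$,*
$$0\le V_{n,m}-V_T\le Cz^{2/3}.$$
2) *If $\sigma>0$, $0<\varepsilon\le\frac12$, $m\le n^{1/2-\varepsilon}$, and $mr_c\le1$, then*
$$V_{n,m}-V_T\ge c_\varepsilon z^{2/3}.$$
3) *If $\mu\sigma+r_c\le0$ and $z\le c$, then $V_{n,m}=V_T$.*

*In particular, if $\sigma>0$ and $r_c=0$, then for every $n\ge1$,*
$$c\,n^{-2/3}\le V_{n,1}-V_T\le C\,n^{-2/3}.$$

*Proof of 1).* The left inequality follows from (8). If $z$ is bounded away from zero, the right inequality follows from $V_{n,m}\le r_A-1$. Otherwise, use the formation (16) with $\delta=C_*z^{2/3}$. By Lemma 5, some Attacker is not captured by a Defender through $t_e$. It either reaches radius $R$ or, by Lemma 4, is captured by the Turret at radius at most $R+C\delta$.

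*Proof of 3).* Use the formation with a fixed small $\delta$, so that Lemma 5 applies for $z\le c$. If a switch occurs, the Turret captures nobody, and the Attacker provided by Lemma 5 reaches radius $R$. Otherwise, $A_1=N$, and the Turret cannot capture it before $t^*$. Neither can a Defender, since for $t<t^*$,

$$\|N(t)-D\|-\mu t\ge-\mu\sigma+(\mu-\nu)(t^*-t)>r_c .$$

Thus $A_1$ reaches radius $R$.

*Proof of 2).* The Turret turns CCW at full rate. Put $t_0=t^*-\sigma/2$ and $t_1=t^*-\sigma/4$. The Defenders can be at $N(t_0)$ at time $t_0$, because

$$\|N(t_0)-D\|\le\mu(t^*-\sigma)+\nu\sigma/2\le\mu t_0 .$$

For small $\delta>0$, put $\lambda=2\sqrt{Kt^*\delta}$. By (9), until $t^*$ every uncaptured Attacker with lag less than $\delta$ lies in

$$B_0=(-\lambda/2,\lambda/2)\times[0,\delta).$$

Such an Attacker is within $C\sqrt\delta$ of $N(t)$, and $\|N(t)\|\ge\|N(t_1)\|>R$ for $t\le t_1$. Together with (8), this shows that no Attacker is closer than $R+\delta$ before $t_1$, provided that $\delta$ is small.

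Consequently, clearing $B_0$ within the time $t_1-t_0=\sigma/4$ guarantees $J\ge V_T+\delta$. Two ways of doing so are given.

*(i) Point capture.* Take $\delta=c_1(m^2/n)^{2/3}$, with $c_1$ small. If $m=1$, Lemma 2 with $w=\sqrt{\lambda\delta/n}$ clears $B_0$ in time

$$C\big(\lambda+\sqrt{n\lambda\delta}\big)\le C\big(c_1^{1/2}+c_1^{3/4}\big),$$

which includes the travel to the corner. This is less than $\sigma/4$ for small $c_1$.

For general $m$, round $m$ down to a power of two, which changes only constants. Choose

$$w=\sqrt{\lambda\delta/n},\qquad \beta=\delta^{3/4},\qquad d=3+\lceil6/\varepsilon\rceil,$$

and let $q$ be the largest power of two not exceeding $\delta^{-1/8}$. Since $\delta\le c_1n^{-4\varepsilon/3}$, a small $c_1$ ensures that $q\ge\max\{2,n^{\varepsilon/6}\}$. Hence $q^{d-3}\ge n\ge m^2$, and (12) applies. Also,

$$\frac{\lambda\delta}{wm}=\frac{wn}{m}=\frac{\sqrt{n\lambda\delta}}{m}\le Cc_1^{3/4}. \tag{18}$$

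For a box of width $\lambda$ and height $\beta\lambda$, it follows that

$$E_d\le C_\varepsilon c_1^{3/4}\,\frac{\beta}{\delta}+\delta^{-1/8}L^d .$$

Here $L=O(\log(1/\delta))$ and $\delta\le c_1$. Thus $\beta E_d\le C_\varepsilon\delta^{1/2}+\delta^{5/8}L^d$ tends to zero with $c_1$, uniformly in $m$ and $n$, and Lemma 3 applies.

Cover $B_0$ by a stack of at most $2\delta/(\beta\lambda)$ such boxes. Clear them from bottom to top, each time listing all uncaptured Attackers then in the box. An Attacker that leaves sideways already has lag at least $\delta$. At the end, therefore, every uncaptured Attacker has lag at least $\delta$.

Each capture is counted at most once, and travel between boxes takes $O_\varepsilon(\lambda)$. By (13) and (18), the total time is at most

$$C_\varepsilon\Big(\frac{\delta}{\beta}E_d+\frac{wn}{m}\Big)\le C_\varepsilon\big(c_1^{3/4}+\delta^{1/8}L^d\big).$$

This is less than $\sigma/4$ when $c_1$ is small in terms of $\varepsilon$ and the scenario.

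*(ii) Positive capture radius.* Take $\delta=c_2(mr_c)^{2/3}$ and $h=\min\{mr_c,\delta\}$. Cover $B_0$ by $\lceil\delta/h\rceil$ strips of height $h$. For each strip, from bottom to top, the Defenders ride from left to right in a column, with equal lateral coordinates and lags spaced by $h/m\le r_c$.

An Attacker that stays in the strip must at some time have the column's lateral coordinate. It is then captured, since $\|\partial_\ell\Phi\|=1$. The total time is at most

$$C\Big(\lambda+\frac{\lambda\delta}{mr_c}\Big)\le C\big(c_2^{1/2}+c_2^{3/2}\big),$$

which is less than $\sigma/4$ for small $c_2$.

The better of (i) and (ii) gains at least $c_\varepsilon z^{2/3}$. ∎

Appendix B shows that Theorem 1 also holds when the Attackers choose separate starting points in a suitable disk. The next result applies the theorem where the Turret alone narrowly fails.

**Theorem 2** (Unbounded Benefit of Cooperation). *Fix $0<\nu<\min\{\mu,\omega\}$ and $m=1$. There exist a Defender position $D$, constants $c,C,\Delta_0>0$, and launch points $A(\Delta)$ with $V_T=-\Delta$, for $0<\Delta<\Delta_0$, such that the following hold whenever $0\le r_c\le c$.*

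1) *For every $n$, all $n$ Attackers can enter the target if the Defender is absent. The same is true if the Turret is absent.*
2) *If $r_c=0$, then $V_{n,1}>0$ for $n\le c\Delta^{-3/2}$, and $V_{n,1}<0$ for $n\ge C\Delta^{-3/2}$.*
3) *If $r_c\ge C\Delta^{3/2}$, then $V_{n,1}>0$ for every $n$. If $r_c\le c\Delta^{3/2}$, then $V_{n,1}<0$ for all sufficiently large $n$.*

*Proof.* Begin with $r_A$ slightly greater than $1$ and $\theta_A=G(r_A)-G(1)$. Then (4) holds, $R=1$, and $\omega t^*<\pi$. Let $\mathbf b$ be the CCW unit tangent to the target at $\mathbf p^*$, so that $\mathbf e\cdot\mathbf b=\kappa$. Initially put $D=\mathbf p^*+\mu t^*\mathbf b$, and define

$$F(\mathbf p)=\frac{\|\mathbf p-D\|}{\mu}-\frac{\|\mathbf p-A\|}{\nu}.$$

Then $F(\mathbf p^*)=0$, and the derivative of $F$ at $\mathbf p^*$ along $\mathbf b$ is $-1/\mu-\kappa/\nu<0$. Hence $F(\mathbf p_0)>0$ at some $\mathbf p_0$ in the open unit disk. This also implies $D\ne A$.

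Move $D$ slightly toward $\mathbf p^*$, so that $\sigma>0$ while $F(\mathbf p_0)>0$. Keeping $\theta_A$ fixed, now decrease $r_A$ until $R=1-\Delta$. For small $\Delta$, all the strict inequalities persist uniformly, and the constants in Theorem 1 are independent of $\Delta$.

Against the Turret alone, all Attackers follow $N$. For $t<t^*$, their polar angle is $\omega t+G(\|N(t)\|)-G(R)$. It is greater than $\omega t$ and at most $\omega t^*<\pi$, so the Turret cannot align with them in either direction. They reach radius $1-\Delta$.

Against the Defender alone, all Attackers go straight to $\mathbf p_0$ at full speed. A capture on the way would imply $\mu F(\mathbf p_0)\le r_c$ by the triangle inequality. This is impossible for small $r_c$, proving 1).

Statements 2) and 3) follow from Theorem 1 with $\varepsilon=\frac12$, which gives

$$c\,(1/n+r_c)^{2/3}\le V_{n,1}+\Delta\le C\,(1/n+r_c)^{2/3}.\qquad ∎$$

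In these examples, an allocation based on one-on-one outcomes certifies no capture at all. The launch points stay in a compact set outside the target, while the number of Attackers stopped grows without bound. This depends on the agents being of different kinds.

**Proposition 1.** *Remove the Turret, let $r_c=0$, and fix $A$ with $r_A>1$. There is a number $n_0$, depending only on $r_A,\nu,\mu$, with the following property. Any two Defenders, each of which alone fails to stop one Attacker, together fail to stop $n_0$ Attackers, wherever the two start.*

*Proof.* Pure pursuit shows that a Defender that fails alone starts at distance at least $d_0=(r_A-1)(\mu-\nu)/\nu$ from $A$. Use the formation (15)–(16), with $X$ moving straight to the origin and the rectangle aligned with that heading. Take $t_d=\min\{r_A/\nu,\ d_0/(2(\mu+\nu))\}$, and fix $\delta$ so small that all offsets have length less than $1$. No capture occurs by $t_d$. The count (17) allows only $O(\sqrt n)$ captures by time $r_A/\nu$, when every remaining Attacker is inside the target. ∎

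## VI. CONCLUSION

The gain from adding a mobile Defender to a Turret was determined, up to constants, for swarms launched under assumption (4). With point capture, a Defender that can be first to the Turret's solo capture point adds a distance of order $n^{-2/3}$, and no strategy does better. A Defender that cannot be first adds nothing against a sufficiently large swarm. The gain is enough for two agents that individually stop no Attacker to stop arbitrarily many together.

Several questions remain. The constants are not sharp, and the matching lower bound requires $m\le n^{1/2-\varepsilon}$. Launch points on or inside the barrier, or directly behind the Turret, were not treated. The results also use the instantaneous Turret capture of [1]; a positive dwell time would require a different analysis.

## APPENDIX

### A. Proof of (12)

First suppose that $m\le q$. Then $f_{d+1}(m)=m^{-1}\sum_{m'}f_d(m')$, where $m'$ ranges over the powers of two up to $m$. Successively,

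$$f_1(m)\le2,\qquad f_2(m)\le\frac{2\log_2(2m)}{m},\qquad f_3(m)\le\frac2m\sum_{i\ge0}\frac{i+1}{2^i}=\frac8m .$$

Induction now gives $f_d(m)\le2^d/m$ for all $d\ge3$.

For arbitrary $m$, (11) gives $f_d(m)\le m$ by induction. It remains to show that

$$f_d(m)\le2^d\big(1/m+mq^{3-d}\big),\qquad d\ge3 .$$

This holds for $d=3$, and it holds for every $d\ge3$ when $m\le q$. If $m>q$, the induction step is

$$f_{d+1}(m)\le\frac{2^d}{q}\sum_{i=0}^{\log_2q}\Big(\frac{2^i}{m}+\frac{m}{2^i}q^{3-d}\Big)\le2^{d+1}\big(1/m+mq^{2-d}\big).$$

When $q^{d-3}\ge m^2$, (12) follows. ∎

### B. Launch from a Disk

Let $\Omega$ be the closed disk with radius $a>0$ and center $A-a\mathbf e$, and suppose that $\Omega\subset\{r>\kappa,\ 0<\theta<\pi\}$. Allow the Attackers to choose any starting points in $\Omega$. Then Theorem 1 remains valid, with constants that also depend on $a$.

The upper bounds persist because all Attackers may choose $A$. For the lower bounds, extend each path backward by a segment that leaves the center at time $-a/\nu$ and reaches its starting point at time $0$. At the center, at that earlier time, $y=\ell=0$. The differential estimates in Lemma 1 apply along the segment, with $\min_\Omega\rho$ in place of $\rho(R)$. They give $\ell_i(0)\ge0$ and $y_i(0)^2\le C\ell_i(0)$.

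Since $\theta_i(0)>0$, (8) and (9) hold from time $0$ onward, and $y_i^2\le C\ell_i$ until $t^*$. The proof of Theorem 1 then applies with a larger constant in the funnel width $\lambda$. ∎

## REFERENCES

[1] A. Von Moll, D. Maity, M. Pachter, D. Shishika, and M. Dorothy, "Target defense using a turret and mobile defender team," *IEEE Control Systems Letters*, 2025.

[2] A. Von Moll, M. Pachter, D. Shishika, and Z. Fuchs, "Circular target defense differential games," *IEEE Transactions on Automatic Control*, 2023.

[3] A. Von Moll, D. Shishika, Z. Fuchs, and M. Dorothy, "Turret-runner-penetrator differential game with role selection," *IEEE Transactions on Aerospace and Electronic Systems*, 2022.

[4] D. Biediger, L. Popov, and A. T. Becker, "The pursuit and evasion of drones attacking an automated turret," arXiv:2107.12660, 2021.

[5] M. Chen, Z. Zhou, and C. J. Tomlin, "Multiplayer reach-avoid games via pairwise outcomes," arXiv:1611.00450, 2016.

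[6] D. Shishika, J. Paulos, and V. Kumar, "Cooperative team strategies for multi-player perimeter-defense games," arXiv:1912.04342, 2019.

[7] A. Adler, O. Mickelin, R. K. Ramachandran, G. S. Sukhatme, and S. Karaman, "The role of heterogeneity in autonomous perimeter defense problems," arXiv:2202.10433, 2022.

[8] M. Casini and A. Garulli, "Cooperative versus decentralized strategies in three-pursuer single-evader games," arXiv:2001.09048, 2020.

[9] A. H. Clark, L. Mudrik, C. Kawamura, N. C. Redder, J. P. Hespanha, and I. Kaminer, "Scaling and trade-offs in multi-agent autonomous systems," arXiv:2603.10743, 2026.

[10] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, vol. 2, 1955.

[11] S. L. Smith, S. D. Bopardikar, and F. Bullo, "A dynamic boundary guarding problem with translating targets," arXiv:0908.3929, 2009.

[12] S. Bajaj and S. D. Bopardikar, "Dynamic boundary guarding against radially incoming targets," arXiv:1909.01855, 2019.

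[13] R. M. Francos and A. M. Bruckstein, "Search for smart evaders with sweeping agents," arXiv:1905.04006, 2019.

[14] R. P. Brent, "The parallel evaluation of general arithmetic expressions," *Journal of the ACM*, vol. 21, 1974.
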